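# From Convergence to Generalization in Constructive Neural Network Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The *pyramid* algorithm adds layers of threshold neurons for as long as this lowers the training error. Its convergence proof needs a preprocessing step that lets one neuron cut off one pattern, so it guarantees only memorization. We show how far this guarantee extends to unseen patterns. First, suppose that the preprocessing is a continuous semialgebraic map on a compact set, that layers are trained approximately greedily, and that the depth is chosen on a hold-out set. Then the algorithm converges on all non-contradictory training sets *if and only if* it is universally Bayes consistent. Second, for the parabolic projection of **MPyramid-real** we give a randomized polynomial time trainer. On bounded inputs its expected error approaches or beats the Bayes error under Gaussian input noise, at a rate independent of the dimension. Third, the equivalence fails for general continuous maps. There are a strictly convex projection of $\mathbb R^9$ and a noise-free problem on which, with high probability, every trainer corrects only one pattern per layer and every network built has test error at least $1/2-\epsilon$.

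## 1 Introduction

The *tower* and *pyramid* [12], *tiling* [17], *upstart* [11] and *perceptron cascade* [5] algorithms grow a network of threshold neurons to fit the data. Parekh, Yang and Honavar [18] extended the pyramid algorithm to real attributes and several classes. Their *MPyramid-real* algorithm appends the attribute $\|x\|^2$ to each pattern. A new layer can then always correct one more pattern, so $n$ layers suffice for $n$ patterns.

They point out that a lookup table achieves as much. They also ask whether growth improves generalization before over-fitting begins, and they leave open the design of a neuron training procedure that provably does what the algorithm needs.

### 1.1 Convergence and Generalization

Correcting a single pattern has no effect on the error under a continuous distribution. To generalize, a new layer must correct a region of positive probability while spoiling less than it corrects. The error count is not convex and the earlier weights are frozen, so it is not clear that such a layer exists. We prove the following.

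- *For semialgebraic preprocessing, convergence is equivalent to consistency* (Theorem 1). This holds for continuous maps on compact input sets, with approximately greedy training and a hold-out set. No smoothness or curvature is assumed.

- *The parabolic projection has a dimension-free rate* (Theorems 2 and 3). Let the inputs have norm at most $R$. With a polynomial time trainer, $\exp((1+o(1))R^2/2\sigma^2)$ layers match, in expectation and up to any fixed $\epsilon$, every classifier that sees the input through Gaussian noise of deviation $\sigma$. The $o(1)$ is for $R/\sigma\to\infty$.

- *Strict convexity alone is not enough* (Theorem 4). For a certain strictly convex replacement of $\|x\|^2$ on $\mathbb R^9$, convergence still holds, but on some two-class problems every trainer can only memorize.

### 1.2 Related Work

Greedy construction of networks is well understood for convex losses, where each neuron is fitted to a real-valued residual [3]. Those arguments do not apply to the error count. The closest consistency result known to us is for a tree grown by error-minimizing rectangular splits, under nonatomic marginals [9, Chapter 20]. Repeatedly overwriting a classifier on a set is also used in multi-group learning [13, 22], where the guarantee is relative to the given sets.

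Theorems 1 and 4 turn on whether a measure that dominates another on all caps of a convex surface must dominate it everywhere. For metric balls this property is called the *positivity principle* [19], and it can fail [7]. Our positive result uses Macbeath regions and the cap covering method of [2, 10]. Our counterexample uses the standard construction of regular triangulations by small perturbations [8].

The Gaussian noise benchmark is due to Chandrasekaran *et al.* [6], who reach it by polynomial regression for low-dimensional concepts of bounded surface area. They too use a ratio of Gaussian densities, and truncating such a ratio is familiar from channel resolvability [15]. The counting argument in Theorem 3 is sample compression, as used for lists of balls in [16].

Section 2 fixes the model. Section 3 treats semialgebraic preprocessing, section 4 the parabolic projection, and section 5 the counterexample. Section 6 lists open questions.

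## 2 Preliminaries

### 2.1 Networks and Preprocessing

A *preprocessing* is a continuous map $\Phi$ from an input set $\mathcal X\subseteq\mathbb R^N$ to $\mathbb R^D$. A *cap* is a set $\{x:\ell(\Phi(x))\ge0\}$ with $\ell$ affine.

As in [18], each layer is a winner-take-all group of $M$ neurons, one per class, with outputs $\pm1$. Each neuron has a bias and receives $\Phi(x)$ and the outputs of all earlier layers. A tie gives no class and counts as an error. For $M=2$ a layer may instead be one threshold logic unit (TLU), which outputs $+1$ when its net input is nonnegative.

### 2.2 Notation

The training set is $(X^1,y^1),\dots,(X^n,y^n)$. Repetitions are allowed. The fraction of patterns misclassified by $f$ is $e(f)$.

When the patterns are independent copies of $(X,Y)$, we write $\mathrm{err}(f)=P(f(X)\ne Y)$. The Bayes error $\mathrm{err}^*$ is its infimum over measurable $f$.

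The classifier $f[H,c]$ equals $c$ on $H$ and $f$ elsewhere. Its *gain* is $e(f)-e(f[H,c])$.

### 2.3 The Algorithm

The following lemma is the weight setting of [18] with an arbitrary cap in place of a single pattern.

**Lemma 1** *Let the last layer compute $f$, let $c$ be a class, and let $\ell\circ\Phi$ be bounded on $\Omega$. There is a new layer which, on $\Omega$, outputs $c$ where $\ell\circ\Phi>0$, and repeats any class output by $f$ where $\ell\circ\Phi<0$.*

**Proof:** Let $O_1,\dots,O_M$ be the previous outputs. Choose $\lambda>0$ with $\lambda|\ell\circ\Phi|\le1$ on $\Omega$. Give neuron $j\neq c$ the net input $O_j$, and neuron $c$ the net input $O_c+2+\lambda\ell(\Phi(x))$. The latter exceeds $1$ if $\ell>0$ or $O_c=1$. It is less than $1$ if $\ell<0$ and $O_c=-1$. For a single TLU, use the difference of the two net inputs. □

Adding a small positive constant to $\ell$ moves the boundary of a cap off the training patterns. So every gain on a cap is attained or exceeded by some layer.

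Call a trainer *$\rho$-greedy*, where $0<\rho\le1$, if its layer always lowers $e$ by at least $\rho$ times the largest gain over caps and classes. Any trainer that comes within a factor $\rho$ of the best possible decrease qualifies. Enumerating caps gives a $1$-greedy trainer in polynomial time for fixed $D$.

```
Algorithm: Pyramid with a hold-out set
Input: n training patterns, n hold-out patterns, a trainer A

1) Let f_0 output the most frequent class of the training set
2) for L = 1, 2, ...
     a. Train a new layer with A, keeping all other weights frozen
     b. If it lowers the training error, keep it and call the
        resulting classifier f_L; otherwise leave the loop
3) Return the f_L with the fewest hold-out errors
```
Figure 1: The algorithm.

The constant $f_0$ needs no neurons, since the first layer can absorb it in its biases. At most $n$ layers are built. For larger $L$ than are built, $f_L$ denotes the last classifier.

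Let $\hat f$ be the classifier returned. The algorithm is *universally consistent* if $E\,\mathrm{err}(\hat f)\to\mathrm{err}^*$ for every distribution.

### 2.4 Two Statistical Facts

Empirical frequencies converge uniformly to probabilities over any class of finite VC dimension [9]. Caps form such a class. So do the error sets of all $f$ and $f[H,c]$, where $f$ has a bounded number of layers and $H$ is a cap [14].

If $m$ variables each satisfy Hoeffding's bound $Ee^{\theta\xi}\le e^{\theta^2/8n}$, their maximum has mean at most $\sqrt{\ln m/2n}$. Applying this to the hold-out errors gives
$$E\,\mathrm{err}(\hat f)\le E\min_L\mathrm{err}(f_L)+\sqrt{2\ln(2n+2)/n}.\tag{1}$$

## 3 Semialgebraic Preprocessing

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is. We use three standard facts [4]:

- First-order definitions preserve semialgebraicity.
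- A semialgebraic family of nonempty sets has a semialgebraic selection.
- As $t\downarrow0$, a semialgebraic function of $t$ is either eventually zero or asymptotic to some $ct^a$.

### 3.1 Covering the Extreme Points by Caps

For an interior point $x$ of a convex body $C'\subset\mathbb R^D$, put $B_x=\{v:x\pm v\in C'\}$. The set $x+B_x$ is the Macbeath region of $x$. The next lemma is classical in substance [2, 10]. Put $\kappa=3D+2$.

**Lemma 2** *(a) If $y\in x+\frac12B_x$, then $\frac12B_x\subseteq B_y\subseteq\frac32B_x$. (b) Some closed halfspace $H$ satisfies $x+2B_x\subseteq H$ and $H\cap C'\subseteq x+\kappa B_x$.*

**Proof:** (a) Write $y=x+u/2$ with $u\in B_x$. The inclusions follow from
$$y\pm\tfrac12v=\tfrac12(x+u)+\tfrac12(x\pm v),\qquad x\pm\tfrac23v=\tfrac23(y\pm v)+\tfrac13(x-u).$$

(b) Translate so that $x=0$. Let $g$ be the centroid of the polar body of $C'$, and put $H=\{z:\langle g,z\rangle\ge-2\}$. Then $2B_x\subseteq H$.

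If $a$ is in the polar body, so is $g-(a-g)/D$, by Minkowski's centroid inequality [21]. Hence every $z\in H\cap C'$ satisfies
$$-\langle a,z\rangle\le D-(D+1)\langle g,z\rangle\le\kappa.$$
Thus $-z/\kappa\in C'$. Also $z/\kappa\in C'$, so $z\in\kappa B_x$. □

Now fix a convex body $C$ with $0$ in its interior. For $x\in C$ and $t>0$, let $B(x,t)$ be the set $B_x$ for the body $(1+t)C$. Convexity gives
$$\tfrac1mB(x,mt)\subseteq B(x,t)\subseteq B(x,mt)\qquad(m\ge1).\tag{2}$$
The key fact is that, at an extreme point of a semialgebraic body, these sets shrink at a steady rate in every direction.

**Lemma 3** *Let $C$ be semialgebraic, let $x$ be an extreme point of $C$, and let $\epsilon>0$. There is an integer $m\ge2$ such that $B(x,t)\subseteq\epsilon B(x,mt)$ for all $0<t\le1/m$.*

**Proof:** Let $J(t)$ be the ellipsoid of largest volume in $B(x,t)$. By John's theorem [21], $B(x,t)\subseteq\sqrt D\,J(t)$. Write $J(t)$ as the image of the unit ball under $U(t)\Lambda(t)$, where $U(t)$ is orthogonal, $\Lambda(t)$ is diagonal with entries $\lambda_i(t)>0$, and both are semialgebraic in $t$.

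As $t\downarrow0$, the matrix $U(t)$ converges and $\lambda_i(t)\sim c_it^{a_i}$. Since $x$ is extreme, the nested compact sets $B(x,t)$ shrink to $\{0\}$. We may therefore assume $0<a_1\le\dots\le a_D$. Define
$$T(t)=\Lambda(2t)^{-1}U(2t)^{-1}U(t)\Lambda(t).$$
Its norm is at most $\sqrt D$, because $J(t)\subseteq\sqrt D\,J(2t)$. Being bounded and semialgebraic, it has a limit $T$.

Since $U(2t)^{-1}U(t)\to I$, the $(i,j)$ entry of $T(t)$ is
$$\frac{\lambda_j(t)}{\lambda_i(2t)}\,(\delta_{ij}+o(1)).$$
The ratio is bounded for $j\ge i$. So $T$ is triangular with diagonal entries $2^{-a_i}<1$, and $\|T^k\|<\epsilon/\sqrt D$ for some $k\geq1$.

The product $T(2^{k-1}t)\cdots T(t)$ telescopes and tends to $T^k$. Hence $J(t)\subseteq(\epsilon/\sqrt D)J(2^kt)$, and so $B(x,t)\subseteq\epsilon B(x,2^kt)$, for all $t$ up to some $t_0>0$. Take $m\ge\max(2^k,1/t_0)$. □

**Lemma 4** *Let $\tau$ be a finite signed Borel measure carried by the extreme points of a compact convex semialgebraic set $C$. If $\tau(H)\le0$ for every closed halfspace $H$, then $\tau\le0$.*

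**Proof:** The case of a single point is trivial. Otherwise pass to the affine hull and assume that $0$ is interior to $C$.

Put $\epsilon=1/(2\kappa)$. Let $E_m$ be the set of extreme points for which the conclusion of Lemma 3 holds with a given $m$. These sets are semialgebraic and together contain all extreme points.

Suppose that the positive part $\tau^+$ is not zero. Then some compact set $A$ inside some $E_m$ has $\tau^+(A)>0$ and $\tau^-(A)=0$.

Let $t=m^{-j}$. Choose a maximal family of points $x_i\in A$ for which the sets
$$P_i=x_i+\tfrac12B(x_i,t)$$
are disjoint. The family is finite, since $B(x_i,t)\supseteq t(C\cap-C)$. Let $H_i$ be the halfspace given by Lemma 2(b) for $x_i$ and $(1+t)C$.

*The $H_i$ cover $A$.* For $x\in A$, the set $x+\frac12B(x,t)$ meets some $P_i$. Lemma 2(a), applied twice at a common point, gives $B(x,t)\subseteq3B(x_i,t)$. So $x\in x_i+2B(x_i,t)\subseteq H_i$.

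*The $H_i$ have bounded overlap on $C$.* If $y\in C\cap H_i$, then
$$y\in x_i+\kappa B(x_i,t)\subseteq x_i+\tfrac12B(x_i,mt).$$
By Lemma 2(a) and (2), $P_i$ lies in $y+2B(y,mt)$ and contains a translate of $\frac1{3m}B(y,mt)$. Comparing volumes, at most $(6m)^D$ of the $H_i$ contain $y$.

*The sets $H_i\cap C$ are small.* We have $B(x_i,t)\subseteq\epsilon^jB(x_i,1)$. So they all lie in the neighborhood $A_j$ of $A$ of radius $O(\epsilon^j)$.

Together these give
$$\tau^+(A)\le\sum_i\tau^+(H_i)\le\sum_i\tau^-(H_i)\le(6m)^D\,\tau^-(A_j).$$
The right side tends to $0$ as $j\to\infty$, a contradiction. □

### 3.2 Consistency Proof

**Theorem 1** *Let $\mathcal X$ be compact and let $\Phi$ be continuous and semialgebraic. Fix $M\ge2$ and any $\rho$-greedy trainer. The following are equivalent.*

*(a) For every finite $F\subseteq\mathcal X$ and $x\in F$, some cap meets $F$ exactly in $x$.*

*(b) The training error reaches zero on every non-contradictory training set.*

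*(c) The algorithm is universally consistent.*

**Proof:** If (a) holds, a misclassified pattern in a non-contradictory set always offers a positive gain. So (b) holds.

If (a) fails, some $\Phi(x_0)$ is in the convex hull of $\Phi(x_1),\dots,\Phi(x_m)$, with the $x_i$ all distinct. Take $x_0$ once with class 1 and each other $x_i$ twice with class 2. The region that a first layer assigns to class 2 is convex in $\mathbb R^D$. So a layer that corrects $x_0$ spoils some $x_i$, and the algorithm stops at $f_0$. The same happens with probability tending to one on samples drawn from this set. Thus (b) and (c) both fail.

It remains to derive (c) from (a). By (a), $\Phi$ is injective and every point of $\Phi(\mathcal X)$ is extreme in its convex hull, which is compact and semialgebraic. By Lemma 4, a signed measure on $\mathcal X$ that is nonpositive on all caps is nonpositive.

Fix a distribution with input marginal $\mu$, and fix $\epsilon>0$. We claim that there is $\delta>0$ such that every $f$ with $\mathrm{err}(f)\ge\mathrm{err}^*+\epsilon$ satisfies
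$$\mathrm{err}(f)-\mathrm{err}(f[H,c])\ge\delta\quad\text{for some cap }H\text{ and class }c.\tag{3}$$

Otherwise there are such classifiers $g_j$ whose best improvements tend to zero. A subsequence of the functions $P(Y\ne g_j(x)\mid X=x)$ converges weakly in $L^2(\mu)$ to some $r$. Put $r_c(x)=P(Y\ne c\mid X=x)$. In the limit, $\int_H(r-r_c)\,d\mu\le0$ for all $H$ and $c$. Hence $r\le\min_cr_c$ almost everywhere, and $\int r\,d\mu\le\mathrm{err}^*$. But this integral is the limit of $\mathrm{err}(g_j)$ along the subsequence. The contradiction proves the claim.

Fix $L>2/(\rho\delta)$. With probability tending to one, $e$ and $\mathrm{err}$ differ by at most $\delta/4$ on all $f$ and $f[H,c]$ for which $f$ has at most $L$ layers. On this event, suppose that $f_0,\dots,f_{L-1}$ all had error at least $\mathrm{err}^*+\epsilon$. By (3), each of the first $L$ steps would lower $e$ by at least $\rho\delta/2$, which is impossible. Now apply (1) and let $\epsilon\to0$. □

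### 3.3 Example

On a cube, the parabolic projection [5, 18] and the stereographic projection [20] satisfy (a). So do $(x,\sum_ix_i^4)$, whose curvature vanishes in places, and $(x,\|x\|^2+\sum_i|x_i|)$, which has corners. Each gives a universally consistent algorithm. The identity map fails (a) on three collinear points, so without preprocessing the algorithm is inconsistent.

## 4 The Parabolic Projection

Theorem 1 gives no rate, and enumerating caps is expensive in high dimension. Both problems can be overcome for $\Phi(x)=(x,\|x\|^2)$ on $\mathcal X=\mathbb R^N$, where every ball is a cap.

Let $Z$ denote a standard Gaussian vector. The trainer $\mathcal J$ in Fig. 2 uses a finite set $\Sigma$ of noise levels with $0\in\Sigma$. It takes $O(|\Sigma|n^2(N+M+\log n))$ arithmetic operations per layer.

```
Trainer J
1) for each σ in Σ and each training pattern X^p
     a. Draw a fresh Z and set w = X^p + σZ
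     b. Sort the squared distances from w to the training patterns
     c. Let θ range over -1, the midpoints of consecutive distinct
        values, and 1 + the largest value
     d. Compute the gain of the ball |x-w|² ≤ θ for each θ and class c
2) For the best (w, θ, c), return the layer of Lemma 1 with
   ℓ(Φ(x)) = θ - |x-w|²  and  Ω = {x : |x| ≤ max_p |X^p|}
```
Figure 2: A polynomial time trainer.

The level $\sigma=0$ tries every correction of a single input. So $\mathcal J$ lowers the training error unless no classifier at all has a smaller one.

### 4.1 Convergence Proof

For $\sigma>0$ and $K\ge1$ define
$$e_\sigma=\inf_g\frac1n\sum_pP\big(g(X^p+\sigma Z)\ne y^p\big),\qquad u_K(x)=P\Big(\frac{\|x\|^2}{2\sigma^2}+\frac{\langle x,Z\rangle}\sigma>\ln K\Big).$$
The infimum is over all measurable classifiers. If $\|x\|\le R$ and $t\ge0$, the Gaussian tail bound gives
$$u_K(x)\le\tfrac12e^{-t^2/2}\quad\text{for}\quad K=\exp\big(R^2/2\sigma^2+tR/\sigma\big).\tag{4}$$

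**Theorem 2** *With the trainer $\mathcal J$, for every training set, positive $\sigma\in\Sigma$ and $K\ge1$,*
$$E\,e(f_L)\le e_\sigma+\frac1n\sum_pu_K(X^p)+e^{-L/2K}.$$
*Every $\rho$-greedy trainer satisfies this bound for all $\sigma>0$, with last term $e^{-\rho L/K}$.*

**Proof:** Let $f$ be the current classifier. Let $\Gamma(w)\ge0$ be the largest gain over all classes and all balls centered at $w$, including the empty ball. Let $\varphi$ be the density of $\sigma Z$, and put
$$\varphi_p(w)=\varphi(w-X^p),\qquad\nu=\min\Big\{\varphi,\ \sum_p\varphi_p\Big\}.$$

For $s\ge0$ let $v=\int_{\Gamma>s}\nu\le1$. The $n$ centers drawn at level $\sigma$ are independent. So one of them has $\Gamma>s$ with probability at least $1-e^{-v}\ge v/2$. Integrating over $s$, the expected decrease in training error is at least $\frac12\int\Gamma\nu$. For a $\rho$-greedy trainer it is at least $\rho\int\Gamma\nu$.

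Fix a classifier $g$, and define
$$h_w(x)=\min\Big\{1,\ \frac{\varphi(w-x)}{K\nu(w)}\Big\}.$$
For $0<s\le1$, the set $\{h_w\ge s\}$ is a possibly empty ball centered at $w$. Averaging its gain for the class $g(w)$ over $s$ gives
$$\Gamma(w)\ge\frac1n\sum_ph_w(X^p)\Big(\mathbf 1[f(X^p)\ne y^p]-\mathbf 1[g(w)\ne y^p]\Big).$$

Since $K\ge1$, we have $K\nu(w)h_w(X^p)=\min\{K\varphi(w),\varphi_p(w)\}$. This function of $w$ is at most $\varphi_p$. Its integral is at least $1-u_K(X^p)$, because $u_K(X^p)$ is the probability under $\varphi_p$ that $\varphi_p>K\varphi$. Multiplying by $K\nu$, integrating, and optimizing over $g$ yields
$$K\int\Gamma\nu\ge e(f)-b,\qquad b=e_\sigma+\frac1n\sum_pu_K(X^p).$$

Hence $E\,e(f_L)-b\le(1-\frac1{2K})(E\,e(f_{L-1})-b)$. This remains true after the algorithm stops, since then $\Gamma=0$. Iterating proves the bound. The $\rho$-greedy case is identical. □

### 4.2 Generalization Proof

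Let $\mathrm{err}_\sigma=\inf_gP(g(X+\sigma Z)\ne Y)$.

**Theorem 3** *With the trainer $\mathcal J$, for every distribution, positive $\sigma\in\Sigma$, $K\ge1$, $n\ge2$ and $1\le L\le n$,*
$$E\,\mathrm{err}(\hat f)\le\mathrm{err}_\sigma+E\,u_K(X)+e^{-L/2K}+5\sqrt{\frac{L\ln(|\Sigma|M^2n^3)}n}.$$
*With $\Sigma=\{0\}\cup\{2^{-j}:0\le j\le\log_2n\}$, the algorithm is universally consistent on $\mathbb R^N$.*

**Proof:** Draw all the Gaussian vectors in advance and condition on them. A layer is then specified by a noise level, a pattern index, a class, and one of at most $n^2$ formulas for $\theta$, each naming at most two more indices. Layers never built count as empty balls. So the first $L$ layers and $f_0$ have at most $e^{L\Lambda}$ descriptions, where $\Lambda=\ln(|\Sigma|M^2n^3)>4$.

A description $d$ names at most $3L$ patterns. From them it defines a classifier $F_d$ by successive overwriting, where a point on the boundary of a ball is overwritten with "no class". The remaining patterns are independent of $F_d$. By section 2.4,
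$$E\max_d\big(\mathrm{err}(F_d)-e(F_d)\big)\le\sqrt{L\Lambda/2n}+3L/n.$$

For the actual description, $f_L$ agrees with $F_d$ at every point of $\Omega$ where $F_d$ gives a class. This includes all training patterns. A new input falls outside $\Omega$ with probability at most $1/(n+1)$. Therefore
$$E\,\mathrm{err}(f_L)\le E\,e(f_L)+\sqrt{L\Lambda/2n}+4L/n.$$
Theorem 2, the inequality $E\,e_\sigma\le\mathrm{err}_\sigma$, and (1) now give the stated bound.

For consistency, fix $\sigma=2^{-j}$ and take $K=n^{1/4}$ and $L=\lceil\sqrt n\rceil$. Every term except $\mathrm{err}_\sigma$ tends to zero.

Finally, choose compact subsets of the decision regions of a Bayes classifier, with total probability at least $1-\epsilon$. Let $g$ give the class of the nearest of these sets. They are a positive distance apart, so $\limsup_{\sigma\to0}\mathrm{err}_\sigma\le\mathrm{err}^*+\epsilon$. □

### 4.3 Example

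Suppose that all patterns have norm at most $R$. Take a strictly layered network of any depth, with $k$ TLUs on the raw inputs in its first layer. Suppose that all but a fraction $\alpha$ of the patterns are correctly classified by it and lie at distance at least $\gamma$ from its $k$ hyperplanes.

For $0<\epsilon<1$, put $t=\sqrt{2\ln(k/\epsilon)}$ and include $\sigma=\gamma/t$ in $\Sigma$. A union bound gives $e_\sigma\le\alpha+\epsilon/2$. By (4) and Theorem 2,
$$E\,e(f_L)\le\alpha+2\epsilon\qquad\text{once}\qquad L\ge2\,(k/\epsilon)^{(1+R/\gamma)^2}.$$
At a fixed relative margin the depth is thus polynomial in $k/\epsilon$, and independent of $N$, $M$ and $n$. Dimension-free learning with a margin is known through random projection [1]. Here it results from lowering the error count one layer at a time.

## 5 A Projection That Forces Memorization

If $\psi$ is strictly convex, then $\Phi(x)=(x,\psi(x))$ satisfies condition (a) of Theorem 1, by taking supporting planes. So every greedy trainer converges. It need not generalize.

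The idea is to build triangulations with far more simplices than vertices. Positive patterns are spread over the simplices and negative patterns sit on the vertices. A cap that reaches the positive patterns of two simplices will have to contain a vertex.

### 5.1 The Triangulations

Let $\Delta$ be a simplex in $\mathbb R^9$. Give its ten vertices distinct colors, grouped into five *pairs* numbered modulo 5.

A *round* on two colors cuts every edge with those colors into three equal parts, and colors the new vertices so that colors alternate along the edge. Each simplex splits into three children, each again with all ten colors. Let $T_r$ be the triangulation after $r$ rounds. A *sweep* is one round on each of the five pairs.

*Stage* $j=1,2,\dots$ begins with a *link round* on one color of pair $2j$ and one color of pair $2j+1$. It continues with $j!$ sweeps.

Declare $\Delta$ *live*. In the link round and first sweep of each stage, only the middle child of a live simplex is live. In all other rounds, all three children are live. Let $A$ be the set of points that lie in a live simplex of every $T_r$.

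**Lemma 5** *(a) After $s$ sweeps there are $243^{s-o(s)}$ live simplices and at most $9^{s+o(s)}$ vertices. (b) The largest diameter of a live simplex tends to zero. For each $r$, the set $A$ lies in the interiors of the live simplices of $T_r$.*

**Proof:** (a) If sweep $s$ is in stage $j$, there are $243^{s-j}$ live simplices, and $j=o(s)$.

Since $s\ge(j-1)!$, the triangulation at the start of stage $j-1$ has $3^{o(s)}$ simplices. Stages $j-1$ and $j$ link four different pairs. So the colors split into blocks of sizes $4,4,2$, and every round of these two stages acts within one block.

Each of those $3^{o(s)}$ simplices is therefore subdivided as the join of subdivisions of three faces, one per block. Each face is cut into at most $3\cdot9^s$ pieces, with at most four vertices each. This gives the vertex count.

(b) Let $Q$ be live at the start of a stage, and let $\lambda$ be one of its barycentric coordinates. In a live descendant, let $m_a$ be the smaller value of $\lambda$ on the two vertices of pair $a$.

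A round on a pair lowers no $m_a$. In a middle child, both new vertices have at least one third of the larger value on the edge that was cut. So after one stage some $m_a$ is at least $1/9$. Also, a stage linking $a$ and $b$ leaves both $m_a$ and $m_b$ at least one ninth of their former maximum.

Any five consecutive stages link all five neighboring pairs $\{a,a+1\}$. After ten more stages, therefore, every $m_a$ is at least $c=9^{-11}$. This holds for each $\lambda$. So these descendants lie in a copy of $Q$ scaled by $1-10c$ and contained in the interior of $Q$. Both claims follow. □

Thus $A$ is compact and totally disconnected. Its points correspond to the infinite chains of live simplices. Let $\nu$ be the nonatomic probability measure on $A$ that gives equal mass to the live simplices of each $T_r$.

Let $V_r$ be the set of vertices of the live simplices of $T_r$. The points of $\bigcup_rV_r$ accumulate only on $A$. So $\mathcal X_0=A\cup\bigcup_rV_r$ is compact, and these vertices are isolated in it.

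### 5.2 The Projection

**Lemma 6** *There is a strictly convex $\psi:\mathbb R^9\to\mathbb R$ such that, for every $r$, a cap of $(x,\psi(x))$ that misses $V_r$ meets $A$ in at most one live simplex of $T_r$.*

**Proof:** We first build a convex function $\chi$ on $\Delta$ with this property.

Let $h_r$ be affine on each simplex of $T_r$, equal to $-1$ at the vertices created in round $r$ and to $0$ at the others. On a simplex of $T_{r-1}$ it equals $-\min(3\lambda,3\lambda',\lambda+\lambda')$, where $\lambda,\lambda'$ are the barycentric coordinates of the ends of the cut edge. So it bends strictly convexly across the new walls.

Put $\chi_0=0$ and $\chi_{r+1}=\chi_r+\epsilon_{r+1}h_{r+1}$. Let $c_r>0$ be a lower bound for the barycentric coordinates of points of $A$ in their simplices of $T_r$. Let $0<\delta_r<1/(r+1)$ be less than the distance from $A$ to the boundaries of the simplices of $T_r$. Starting from $\epsilon_0=1$, choose $0<\epsilon_{r+1}\le\epsilon_r/2$ so small that the following hold.

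1. The function $\chi_{r+1}$ bends strictly convexly across every interior wall of $T_{r+1}$. It is then convex, and its domains of linearity are the simplices.

2. If an affine $\ell$ is within $2\epsilon_{r+1}/c_r$ of $\chi_r$ on a simplex $Q$ of $T_r$, then $\ell<\chi_r-2\epsilon_{r+1}$ at all points of $\Delta$ at distance at least $\delta_r$ from $Q$. This is possible because, on that compact set, $\chi_r$ strictly exceeds the extension of its affine piece on $Q$.

3. When a vertex $b$ first appears, in $T_i$ say, fix an affine $\ell_b$ and $\eta_b>0$ with $\chi_i\ge\ell_b+2\eta_b\|\cdot-b\|$ and equality at $b$. Require the Lipschitz constant of $\epsilon_{r+1}h_{r+1}$ to be at most $2^{-r-1}\eta_b$ for every vertex $b$ of $T_r$.

The limit $\chi$ is convex and continuous. It satisfies $\chi_r-2\epsilon_{r+1}\le\chi\le\chi_r$, and it equals $\chi_r$ at the vertices of $T_r$. By condition 3, $\ell_b$ is a minorant of $\chi$ that touches it only at $b$.

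Let $x\in A$ lie in the simplex $Q$ of $T_r$. Suppose that $\ell$ is affine, $\ell\le\chi$ at the vertices of $Q$, and $\ell(x)\ge\chi(x)$. Then $\chi_r-\ell$ is affine and nonnegative on $Q$, and is at most $2\epsilon_{r+1}$ at $x$. So it is at most $2\epsilon_{r+1}/c_r$ on $Q$. Condition 2 gives
$$\ell<\chi\ \text{ at all points of }\Delta\text{ at distance at least }\delta_r\text{ from }Q.\tag{5}$$

This proves the required property for caps of the form $\{\ell\ge\chi\}$. Any other cap is a set on which a convex function is nonnegative. If such a cap contains $x$, it contains a vertex of $Q$. So the property holds for all caps.

It remains to make $\chi$ strictly convex without changing it on $\mathcal X_0$. Applying (5) for all $r$ shows that an affine minorant touching $\chi$ at a point of $A$ touches it nowhere else.

Choose such a minorant $\ell_x$ for each $x\in A$, and put $\chi_*=\sup_{x\in\mathcal X_0}\ell_x$. All but finitely many points of $\mathcal X_0$ lie in a compact subset of the interior of $\Delta$, so the slopes are bounded. Thus $\chi_*$ is finite and convex on $\mathbb R^9$, and equals $\chi$ on $\mathcal X_0$.

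We claim that $\chi_*(z)<\chi(z)$ for $z\in\Delta\setminus\mathcal X_0$. Otherwise a limit of functions $\ell_{x_k}$, with $x_k\to x\in\mathcal X_0$, touches $\chi$ at both $x$ and $z$. This is impossible for $x\in A$. If $x$ is a vertex, it is isolated, so the limit is $\ell_x$, and this is impossible too.

Hence for every $z\notin\mathcal X_0$ some affine function is strictly below $\chi$ on $\mathcal X_0$ and strictly above $\chi_*$ at $z$. For $z\notin\Delta$ this follows by separating $z$ from $\Delta$. A small perturbation turns it into a strictly convex quadratic with rational coefficients.

List all strictly convex rational quadratics $q_j$ that are at most $\chi$ on $\mathcal X_0$, and set
$$\psi=\sum_j\omega_j\max(\chi_*,q_j).$$
Here the weights $\omega_j>0$ sum to one and decrease fast enough for locally uniform convergence. Then $\psi$ is convex and equals $\chi$ on $\mathcal X_0$. Every segment has an interior point outside $\mathcal X_0$, and near that point some summand is strictly convex. So $\psi$ is affine on no segment. □

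### 5.3 Inconsistency Proof

**Theorem 4** *Use $\Phi(x)=(x,\psi(x))$ with the strictly convex $\psi$ of Lemma 6, two classes, and one TLU per layer. For every $\epsilon>0$ there is a compactly supported distribution with $\mathrm{err}^*=0$ for which the following holds with probability tending to one. Whatever the trainer, each layer that is kept corrects exactly one training pattern, and $\mathrm{err}(f_L)\ge1/2-\epsilon$ for every $L$.*

**Proof:** Let $W_s$ be the set of vertices of live simplices after $s\ge0$ sweeps. Let $a_s$ be the $\nu$-mass of one such simplex.

By Lemma 5, $\sum_s10^{-s}|W_s|$ is finite. Choose $w_s$ proportional to $10^{-s}$ with $\sum_sw_s|W_s|=\epsilon$. Let $\beta$ be the sum over $s$ of point masses $w_s$ at the points of $W_s$.

Choose $s_0$ so that $w_s\ge8a_{s-1}$ for all $s>s_0$. By uniform convergence, some finitely supported probability measure $\nu'$ is within $w_{s_0}/2$ of $\nu$ on every cap.

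Give the positive class the measure $\nu/(2+\epsilon)$ and the negative class the measure $(\nu'+\beta)/(2+\epsilon)$. The first is nonatomic and the second is purely atomic, so $\mathrm{err}^*=0$.

Put $S=\lceil0.9\log_{10}n\rceil$ and $m_s=nw_s/(2+\epsilon)$. The following three events hold with probability tending to one.

1. Every cap that meets some $W_s$ with $s\le s_0$ contains more negative than positive training patterns. Its two class probabilities differ by at least $w_{s_0}/(4+2\epsilon)$, so uniform convergence applies.

2. For $s_0<s\le S$, each point of $W_s$ occurs more than $m_s/2$ times, and each live simplex after $s-1$ sweeps contains fewer than $m_s/2$ positive patterns. There are polynomially many conditions. By Chernoff's bound each fails with probability at most $e^{-m_s/8}$, and $m_s=\Omega(n^{0.1})$.

3. No two positive patterns share a live simplex after $S$ sweeps. This fails with probability at most $n^2a_S$, which tends to zero because $0.9\log_{10}243>2$.

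Assume these events. Given a cap $H$, consider the least $s\le S$ for which it meets $W_s$, if there is one. By Lemma 6, one of two things holds:

- $H$ contains more negative than positive training patterns; or
- $H$ contains at most one positive training pattern, and $\nu(H)\le a_S$.

In particular $f_0$ is the negative class.

Call an input *touched* if some layer built so far outputs $+1$ on it. We show by induction that every touched training pattern is positive and correctly classified.

On untouched inputs all earlier outputs are $-1$, so layer $L$ outputs $+1$ there exactly on some cap $H_L$. It cannot improve on touched patterns, and it spoils every negative pattern in $H_L$. To lower the training error, $H_L$ must therefore be of the second kind. The layer must correct its one positive pattern and spoil nothing. This completes the induction.

At most $n$ layers are built, and outside $\bigcup_LH_L$ they all output $-1$. Hence, for every $L$ and all large $n$,
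$$\mathrm{err}(f_L)\ge\frac{1-na_S}{2+\epsilon}\ge\frac12-\epsilon.\qquad\square$$

No hold-out rule can help here, since every available network fails. The proof also shows that $\nu-\nu'-\beta$ is nonpositive on every cap. So the positivity principle fails for caps of a strictly convex surface in $\mathbb R^{10}$.

## 6 Conclusions

The ability to cut off one pattern was introduced to prove convergence on finite training sets. For continuous semialgebraic preprocessing on a compact set, with greedy training and a hold-out set, it is exactly the condition for universal consistency. For general strictly convex projections it is not sufficient. The parabolic projection also admits a polynomial time trainer with dimension-free guarantees. All four theorems apply to the tower algorithm as well, since Lemma 1 uses only the preceding layer.

Several questions remain.

- *The Least Dimension*
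  We have not tried to minimize the nine inputs in Theorem 4. In which dimensions is every strictly convex projection consistent?

- *Rates for Other Projections*
  The constant $\delta$ in (3) comes from a compactness argument. Explicit bounds would allow preprocessing maps to be compared.

- *Perceptron Training*
  We do not know whether the pocket or thermal perceptron algorithms make enough progress in polynomial time. Taking the better of their layer and that of $\mathcal J$ preserves Theorem 2.

- *Strictly Layered Networks*
  Our proofs use the direct connections from the inputs to each layer. They do not cover *MTiling-real*.
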